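\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[left=3cm, right=3cm, top=3cm, bottom=3cm]{geometry}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\ketbra}[2]{| #1 \rangle \langle #2 |}
\DeclareMathOperator{\trace}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\I}{\mathrm{I}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\half}{\tfrac12}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\begin{center}
{\Large Random graph states, random fields \\ and the corner of the Page curve}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
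\end{center}

\begin{abstract}
In a structureless random pure state, the mean entropy of a fraction $f$ of the subsystems is asymptotically proportional to $\min(f,1-f)$. We ask whether the corner of this Page curve can occur in a short-range entangled state. We consider random graph states on the $d$-dimensional cubic lattice, with $w$ bonds between neighboring vertices and subsystems of fixed dimension, and study a randomly chosen marginal in the limit of infinite volume. If $d\geq 3$ and $w$ is a large enough constant, we prove that the curve has a corner at $f=1/2$. This holds for Haar unitaries and each fixed R\'enyi entropy of order $1<p<\infty$, and for Clifford unitaries in prime dimension and the von Neumann entropy. If $d\leq 2$, the curve is continuously differentiable on $(0,1)$, for all these entropies and every translation invariant ensemble of local circuits of constant depth. The proof of the corner replaces the maximal flow formula by a Peierls argument in which the unitaries are integrated one at a time. The same dichotomy is obtained for long-range conditional mutual information under erasures. The von Neumann entropy of the Haar ensemble in $d\geq3$ remains open.
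\end{abstract}

\section{Introduction}

Much of what is known about the entanglement of complex quantum systems comes from ensembles of random states. The basic example is due to Page \cite{Pa93}. If a pure state of many subsystems is drawn from the unitarily invariant measure and a fraction $f$ of the subsystems is kept, the entropy per subsystem approaches $\min(f,1-f)$ in natural units. This {\sl Page curve} has a corner at $f=1/2$. Slightly less than one half of the system knows nothing about a further subsystem, while slightly more than one half is maximally entangled with it. The abrupt change underlies the erasure threshold of random quantum codes and the retrieval of information from a black hole \cite{HP07}. It is usually attributed to scrambling over the whole system.

Collins, Nechita and \.Zyczkowski \cite{CNZ10} introduced ensembles with a prescribed geometry. In their {\sl random graph states}, the bonds of a graph carry maximally entangled pairs, and an independent random unitary matrix acts at each vertex. They showed that, for a fixed graph and subsystems of dimension $N\to\infty$, the moments of a marginal are governed by a maximal flow problem. This led to an area law \cite{CNZ13}. The same mechanism is at work in holographic random tensor networks \cite{HNQ16}, whose finite entropy corrections have been studied recently \cite{FLN24,HN25}.

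For a many-body system the natural limit is the opposite one: $N$ is fixed and the graph grows. On a lattice, a graph state is prepared by two layers of local gates, so distant regions are exactly uncorrelated. One might expect its Page curve to be smooth. The flow problem suggests a more interesting answer, because for a random marginal it is the ground state problem of the {\sl random field Ising model}. As predicted by Imry and Ma \cite{IM75}, this model has a first order transition at weak disorder in dimensions $d\geq3$ \cite{Im85,BK88}, and none in dimensions $d\leq2$ \cite{AW90}.

The relevance of random fields to erasures has been noticed before, at a heuristic level. Gullans et al.\ \cite{GKH21} applied the Imry-Ma argument to random encoders of low depth. Zhang and Gopalakrishnan \cite{ZG24} predicted that erasing half of the output of a random circuit of finite depth can create long-range conditional mutual information for $d\geq3$, but not for $d\leq2$. Such statements do not follow by approximating the entropy with the flow. At fixed $N$ the approximation has an error proportional to the volume, and an arbitrarily small error of this kind can round off a corner. The closest rigorous work known to us is that of McGinley, Ho and Malz \cite{MHM24}. They used contours to prove, at fixed local dimension, that {\sl measuring} a shallow random circuit creates long-range entanglement. There is no random field in that problem.

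The aim of this paper is to determine in which dimensions a short-range entangled state can have a corner in its Page curve. Let $s_p(f)$ be the limiting mean R\'enyi entropy of order $p$ per subsystem, for the cubic lattice with $w$ parallel bonds along each edge. For $d\geq3$ we prove that
\[
\Bigl(1-\frac{K}{\sqrt w}\Bigr)\,|f-\half| \;\leq\; s_p(\half)-s_p(f)\;\leq\;|f-\half| \qquad (0\leq f\leq 1),
\]
where $K$ depends only on $d$ and $p$. This holds for Haar unitaries when $1<p<\infty$. It also holds for Clifford unitaries with $N$ prime, where it includes the von Neumann entropy. Thus a corner is present for a fixed large $w$, already for qubits. For $d\leq2$ we show that no translation invariant ensemble of local circuits of constant depth has a corner, for any $1\leq p<\infty$. Under the same assumptions we establish, for graph states, the dichotomy predicted in \cite{ZG24}. Our method does not reach the von Neumann entropy of the Haar ensemble in $d\geq3$.

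Several ingredients come from the theory of random fields. The idea of flipping the disorder inside a contour is due to Ding and Zhuang \cite{DZ24}, and the coarse-graining of contours to Chalker \cite{Ch83} and Fisher, Fr\"ohlich and Spencer \cite{FFS84}. The argument in low dimension adapts that of Aizenman and Wehr \cite{AW90}, with a small change of density in the spirit of \cite{Cha18}. The new difficulty is that the entropy of a fixed quantum state comes with no spins, and hence with no contours. We create the spins one at a time, by an inequality for a single random unitary matrix. Each use of this inequality loses a constant factor. We choose the vertices adaptively, so that the total loss is proportional to the area of one contour and not to the volume.

In section \ref{sec:states} we define the ensembles and their Page curves. Section \ref{sec:tools} collects the tools for unitary integration and for counting surfaces. The main result is stated and proved in section \ref{sec:main}. Dimensions one and two are treated in section \ref{sec:low}, and section \ref{sec:applications} contains applications to erasures. Open questions are listed in section \ref{sec:conclusion}.

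\section{Lattice graph states and their marginals}\label{sec:states}

\subsection{The ensembles}

Fix integers $d\geq1$, $w\geq1$ and $N\geq2$. Replace every edge of $\Z^d$ by $w$ parallel \emph{bonds}, and place a subsystem $\C^N$ at each end of each bond. A vertex $v$ then carries a block $C_v$ of
\[
b=2dw
\]
subsystems. For a set $\Lambda$ of vertices we write $C_\Lambda=\bigcup_{v\in\Lambda}C_v$, and we denote by $\partial\Lambda$ the set of lattice edges with exactly one end in $\Lambda$. We put $\Lambda_L=\{0,\ldots,L-1\}^d$, with $\Lambda_0=\emptyset$.

Each bond is prepared in the maximally entangled state $\ket{\Phi^+}=N^{-1/2}\sum_x\ket{xx}$. Then independent, identically distributed unitary matrices $U_v$ act on the blocks. The state of a finite region $\Lambda$ is therefore
\begin{equation}\label{eq:state}
\rho_{C_\Lambda}=U_\Lambda\Bigl[\;\bigotimes_{\text{bonds inside }\Lambda}\ketbra{\Phi^+}{\Phi^+}\;\otimes\;(\I/N)^{\otimes w|\partial\Lambda|}\Bigr]U_\Lambda^*,
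\qquad U_\Lambda=\bigotimes_{v\in\Lambda}U_v .
\end{equation}
The maximally mixed factors sit on the inner ends of the bonds leaving $\Lambda$. Partial traces define a marginal $\rho_S$ for every finite set $S$ of subsystems. On the torus $(\Z/L\Z)^d$ the same construction gives a pure state, which is a graph state in the sense of \cite{CNZ10}.

Entropies are taken in base $N$:
\[
H_p(S)=\frac{1}{1-p}\log_N\trace\rho_S^p \quad (1<p<\infty),\qquad H_1(S)=-\trace\rho_S\log_N\rho_S .
\]
In the \emph{Haar ensemble}, $U_v$ is Haar distributed. In the \emph{Clifford ensemble}, $N$ is prime and $U_v$ is uniform on the Clifford group of the $b$ subsystems. We use two standard facts about the latter. The Clifford group is a unitary $2$-design \cite{GAE07}. Moreover, each marginal of a stabilizer state is proportional to a projector whose rank is a power of $N$, so $H_p(S)$ is an integer which does not depend on $p$.

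\begin{lemma}\label{lem:basic}
For all unitary matrices $U_v$ and all $1\leq p<\infty$ the following hold.
\begin{enumerate}
\item[(i)] $|H_p(S)-H_p(S')|\leq|S\sd S'|$, where $\sd$ is the symmetric difference.
\item[(ii)] $H_p(S\cup S')=H_p(S)+H_p(S')$ if the vertices carrying $S$ are neither equal nor adjacent to those carrying $S'$.
\item[(iii)] $H_p(S)$ does not depend on $U_v$ if $C_v\subseteq S$ or $C_v\cap S=\emptyset$.
\end{enumerate}
\end{lemma}

\begin{proof}
Statement (i) holds for every quantum state \cite{vDH02}. Indeed, for $i\notin S$ the matrix $\rho_S\otimes\I/N$ is an average of unitary conjugates of $\rho_{S\cup i}$, so $H_p(S\cup i)\leq H_p(S)+1$. The same inequality for the complementary sets in a purification gives $H_p(S)\leq H_p(S\cup i)+1$. Statements (ii) and (iii) are read off from \eqref{eq:state}.
\end{proof}

\subsection{The Page curve}

An \emph{$f$-sample} of a finite set $\Lambda$ is a random subset of $C_\Lambda$ which contains each subsystem with probability $f$, independently of the others and of the unitaries. Expectations are over both sources of randomness, unless stated otherwise.

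\begin{definition}
The Page curve of order $p$ is
\[
s_p(f)=\lim_{L\to\infty}\frac{\E H_p(S)}{bL^d},
\]
where $S$ is an $f$-sample of the torus $(\Z/L\Z)^d$.
\end{definition}

Note that we average the entropy itself and not the moment $\trace\rho_S^p$. It is convenient to work with the \emph{deficit}
\[
D(S)=|S|-H_p(S).
\]
By Lemma \ref{lem:basic}, it is non-negative, increasing in $S$, and additive over non-adjacent regions. Let $D_L(f)$ be the mean deficit of an $f$-sample of $\Lambda_L$.

\begin{proposition}\label{prop:limit}
The limit $\delta(f)=\lim_L L^{-d}D_L(f)$ exists, and
\begin{equation}\label{eq:super}
s_p(f)=f-\frac{\delta(f)}{b},\qquad \delta(f)\geq\frac{D_L(f)}{(L+1)^d}\quad\text{for all }L\geq0 .
\end{equation}
Moreover $s_p(f)=s_p(1-f)$ and $|s_p(f)-s_p(f')|\leq|f-f'|$.
\end{proposition}

\begin{proof}
The cube $\Lambda_{L'}$ contains $\lfloor L'/(L+1)\rfloor^d$ disjoint, non-adjacent translates of $\Lambda_L$. Hence $\liminf_{L'} D_{L'}(f)/L'^d\geq D_L(f)/(L+1)^d$ for every $L$. This gives the limit and the inequality. The marginal of $\Lambda_{L-1}$ has the same law on the torus as on $\Z^d$, and the other vertices of the torus change the entropy by $O(L^{d-1})$. This gives the formula for $s_p$. The symmetry holds because the state on the torus is pure. The last bound follows from Lemma \ref{lem:basic}(i) by coupling the two samples so that one contains the other.
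\end{proof}

\subsection{The flow problem as a random field model}

The following observation serves only as a guide. On a fixed torus and for $N\to\infty$, the moment formula of \cite{CNZ10} identifies the entropy with the value of a maximal flow. By duality, this value is
\begin{equation}\label{eq:cut}
\min_{M}\;\bigl(|S\sd C_M|+w|\partial M|\bigr),
\end{equation}
where $M$ runs over sets of vertices. This is the ground state energy of an Ising ferromagnet with coupling of order $w$, in the field $|C_v\cap S|-|C_v\setminus S|$. For an $f$-sample, the field has mean $(2f-1)b$ and fluctuations of order $\sqrt w$. Thus $f-1/2$ plays the role of a uniform field, large $w$ means weak disorder, and a corner of $s_p$ corresponds to spontaneous magnetization.

\section{Analytic and combinatorial tools}\label{sec:tools}

In this section and the next, $K$ and $c$ denote positive constants which depend only on $d$ and $p$, and which may change from line to line. Constants with a subscript are fixed. We write $\|\cdot\|_p$ for the Schatten norm and put $\theta=1-1/p$, so that
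\[
\|\rho_S\|_p=N^{-\theta H_p(S)}\qquad (1<p<\infty).
\]

\subsection{Integration over a single unitary matrix}

We use the non-commutative Khintchine inequality \cite{LP86}, \cite[Section 9.8]{Pi03}. For $1\leq p<\infty$ there is a constant $\kappa_p$ such that, for independent standard complex Gaussian variables $g_j$ and rectangular matrices $A_j$ of any common size,
\begin{equation}\label{eq:nck}
\Bigl(\E\Bigl\|\sum_j g_jA_j\Bigr\|_{2p}^{2p}\Bigr)^{1/p}\leq\kappa_p\Bigl(\Bigl\|\sum_jA_jA_j^*\Bigr\|_p+\Bigl\|\sum_jA_j^*A_j\Bigr\|_p\Bigr).
\end{equation}
The next lemma is a Schatten norm form of the decoupling principle. The passage from unitary to Gaussian matrices in its proof is classical \cite{MP81}.

\begin{lemma}\label{lem:one}
Let $1<p<\infty$ and let $\rho_{AC}$ be a state on $\mathcal H_A\otimes\mathcal H_C$, where $\mathcal H_C=\C^x\otimes\C^y$. Let $U$ be a Haar unitary on $\mathcal H_C$, and put $\rho(U)=\trace_{\C^y}(U\rho_{AC}U^*)$. Then
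\[
\E\|\rho(U)\|_p\leq K_0\bigl(x^{-\theta}\|\rho_A\|_p+y^{-\theta}\|\rho_{AC}\|_p\bigr),
\]
where $K_0\geq1$ depends only on $p$. For $p=2$ the same holds if $U$ is drawn from a unitary $2$-design.
\end{lemma}

\begin{proof}
Purify $\rho_{AC}$ by a system $B$. Expanding the purification in a basis of $\mathcal H_C$ gives matrices $\psi_j:\mathcal H_B\to\mathcal H_A$, $1\leq j\leq xy$. We have $\sum_j\psi_j\psi_j^*=\rho_A$, and $\tau=\sum_j\psi_j^*\psi_j$ has the same non-zero eigenvalues as $\rho_{AC}$. For a matrix $G$ on $\mathcal H_C$ define
\[
X(G)=\sum_{k\leq x}\sum_{l\leq y}\sum_{j}G_{kl,j}\;\psi_j\otimes\ketbra kl .
\]
Then $\rho(U)=X(U)X(U)^*$, so $\|\rho(U)\|_p^p=\|X(U)\|_{2p}^{2p}$.

Let $G$ be a complex Ginibre matrix with entries of variance $1/(xy)$. In the polar decomposition $G=U|G|$ the factors are independent and $U$ is Haar distributed. By unitary invariance, $\E|G|=\mu\I$ for a scalar $\mu$. The mean normalized traces of $|G|^2$ and $|G|^4$ are $1$ and $2$, so H\"older's inequality gives $\mu^2\geq1/2$. Since $\E[X(G)\,|\,U]=\mu X(U)$, Jensen's inequality and \eqref{eq:nck} yield
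\[
\bigl(\E\|\rho(U)\|_p^p\bigr)^{1/p}\leq2\bigl(\E\|X(G)\|_{2p}^{2p}\bigr)^{1/p}
\leq2\kappa_p\bigl(\|\rho_A\otimes\I_x/x\|_p+\|\tau\otimes\I_y/y\|_p\bigr).
\]
This implies the claim. For $p=2$, the quantity $\|\rho(U)\|_2^2$ is a polynomial of degree two in $U$ and in $\overline U$, so its mean is the same for every $2$-design.
\end{proof}

\subsection{Labelings and surfaces}

From now until the end of section \ref{sec:main} we assume $d\geq3$. A \emph{labeling} is a map $\sigma:Q\to\{0,1\}$ on a finite set $Q\subset\Z^d$, and its \emph{size} is $|Q|$. A vertex $u\in Q$ is \emph{mixed} if some $u'\in Q$ with $\|u-u'\|_\infty=1$ has the other label. We say that $\sigma$ \emph{encloses} a finite set $M\subset\Z^d$ if $\sigma$ agrees on $Q$ with the indicator function of $M$, and both ends of every edge of $\partial M$ lie in $Q$. The words ``adjacent'', ``neighbor'' and ``connected'' always refer to the edges of $\Z^d$.

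The proof of the following lemma is the cycle argument of Tim\'ar \cite{Ti13}.

\begin{lemma}\label{lem:top}
Let $\sigma$ be a labeling of a connected set $Q$, and let $Y$ be a connected component of $\Z^d\setminus Q$. If both labels occur among the neighbors of $Y$ in $Q$, then one of these neighbors is mixed.
\end{lemma}

\begin{proof}
Split $\partial Y=E_0\sqcup E_1$ according to the label of the end in $Q$. Since $Y$ and $Q$ are connected, some cycle contains exactly one edge of $E_0$ and one of $E_1$. Every cycle is a sum modulo $2$ of unit squares, so some unit square contains an odd number of edges of $E_0$. It contains an even number of edges of $\partial Y$, hence also an edge of $E_1$. This square contains two neighbors of $Y$ with different labels.
\end{proof}

Fix a vertex $o$. A connected set of $n$ vertices containing $o$ is the range of a walk of $2n-2$ steps from $o$, obtained by going around a spanning tree. In particular there are at most $(2d)^{2n}$ such sets. Let $\mathcal M_n$ be the family of all sets enclosed by a labeling of such a set. Each $M\in\mathcal M_n$ satisfies $|\partial M|\leq dn$.

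For $k\geq0$, tile $\Z^d$ by the cubes $2^kz+\Lambda_{2^k}$, $z\in\Z^d$. Let $M_k$ be the union of the tiles $B$ with $|B\cap M|>|B|/2$, so that $M_0=M$. We need the following version of the estimates of \cite{FFS84}.

\begin{lemma}\label{lem:coarse}
For all $n\geq1$, $k\geq0$ and $M\in\mathcal M_n$:
\begin{enumerate}
\item[(i)] $|M_k\sd M_{k+1}|\leq K2^kn$;
\item[(ii)] $M_k=\emptyset$ unless $2^{k(d-1)}\leq Kn$;
\item[(iii)] as $M$ ranges over $\mathcal M_n$, the set $M_k$ takes at most $\exp\bigl(K(k+1)2^{-k(d-1)}n\bigr)$ values.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\ell=2^k$. Let $B$ be a box with sides between $\ell$ and $2\ell$, and let $e(B)$ be the number of edges of $\partial M$ inside $B$. Join each point of $B\cap M$ to each point of $B\setminus M$ by the path which corrects the coordinates in order. Every such path uses an edge of $\partial M$, and each edge is used by at most $(2\ell)^{d+1}$ paths. Since one of the two sets has at least $\ell^d/2$ points,
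\begin{equation}\label{eq:iso}
\min\bigl(|B\cap M|,|B\setminus M|\bigr)\leq K\ell\,e(B).
\end{equation}
Summing over the tiles gives $|M\sd M_k|\leq K\ell n$, and (i) follows.

Call a pair of adjacent tiles a \emph{face} if exactly one of them lies in $M_k$. A finite union of tiles is determined by its faces. By \eqref{eq:iso}, the union of the two tiles of a face contains at least $c\ell^{d-1}$ edges of $\partial M$. An edge lies in at most $2d$ such unions. Hence there are at most $r=\lfloor Kn\ell^{1-d}\rfloor$ faces, which proves (ii).

For (iii) we may assume $r\geq1$ and $M_k\neq\emptyset$. There is a walk of at most $2n$ steps from $o$ which visits the ends of all edges of $\partial M$, and therefore meets the tiles of every face. List the faces in the order in which they are first met, together with the meeting points $x_1,\ldots,x_r$, repeating the last entry if necessary. With $x_0=o$ we have $\sum_j\|x_j-x_{j-1}\|_1\leq2n$. Given $x_j$, there are $2d$ choices for the face. The number of lists is thus at most
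\[
(2d)^r\,2^{dr}\binom{2n+dr}{dr}\leq\bigl(K(1+n/r)\bigr)^{dr}.
\]
Since $n/r\leq K\ell^{d-1}$, this gives (iii).
\end{proof}

\section{Main result: a corner in dimensions three and higher}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $d\geq3$, and consider one of the following cases:
\begin{enumerate}
\item[(H)] the Haar ensemble, with any $N\geq2$ and $1<p<\infty$;
\item[(C)] the Clifford ensemble, with any prime $N$ and $1\leq p<\infty$.
\end{enumerate}
There is a constant $K$, depending only on $d$ and $p$, such that for all $w\geq1$ and $f\in[0,1]$,
\begin{equation}\label{eq:main}
\Bigl(1-\frac{K}{\sqrt w}\Bigr)\,|f-\half|\;\leq\;s_p(\half)-s_p(f)\;\leq\;|f-\half| .
\end{equation}
In particular, if $w>K^2$, the Page curve is not differentiable at $f=1/2$.
\end{theorem}

In case (C) the entropy does not depend on $p$, and we take $p=2$. Thus $\theta>0$ and Lemma \ref{lem:one} applies in both cases.

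In sections \ref{sec:spins}--\ref{sec:order} we fix a finite set $\Lambda\subset\Z^d$ \emph{with connected complement} and a vertex $o\in\Lambda$. We let $S$ be an $f$-sample of $\Lambda$. Everything outside $\Lambda$ is traced out, and this acts as a boundary condition. We shall show that its effect reaches $o$, however far the boundary is.

\subsection{Spins and the Peierls inequality}\label{sec:spins}

Given a labeling $\sigma$ of $Q$, trace out entirely the vertices with label $0$, and keep entirely those with label $1$. In the terminology of \cite{CNZ10} they become vertices of type ``T'' and of type ``S''. We charge one unit for each subsystem that is moved:
\[
S^\sigma=(S\setminus C_Q)\cup C_{\sigma^{-1}(1)},\qquad H^\sigma=H_p(S^\sigma)+|S\sd S^\sigma|,\qquad Z^\sigma=N^{-\theta H^\sigma}.
\]
The empty labeling gives $Z^\emptyset=\|\rho_S\|_p$. At the other extreme, labeling all the vertices of a finite graph gives a term of the minimum \eqref{eq:cut}.

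By Lemma \ref{lem:basic}(iii), $Z^\sigma$ does not depend on the unitaries at the vertices of $Q$. For $v\notin Q$, let $\sigma0$ and $\sigma1$ be the two extensions of $\sigma$ to $v$. Apply Lemma \ref{lem:one} with $A=S^\sigma\setminus C_v$, $C=C_v$, $x=N^{|C_v\cap S|}$ and $y=N^{|C_v\setminus S|}$. For every $S$ and all values of the other unitaries, we obtain
\begin{equation}\label{eq:split}
\E_{U_v}\,\frac{Z^\sigma}{Z^{\sigma0}+Z^{\sigma1}}\leq K_0 .
\end{equation}

The next lemma is deterministic. It compares a closed wall of labels with the marginal in which kept and traced subsystems are exchanged inside the wall.

\begin{lemma}\label{lem:peierls}
If $\sigma$ encloses $M$, then $H^\sigma\geq H_p(S\sd C_M)+w|\partial M|$.
\end{lemma}

\begin{proof}
Put $S_{\rm in}=S^\sigma\cap C_M$, $S_{\rm out}=S^\sigma\setminus C_M$ and $T_{\rm in}=C_M\setminus S_{\rm in}$. The outer neighbors of $M$ have label $0$, so the vertices carrying $S_{\rm out}$ are not adjacent to $M$. By Lemma \ref{lem:basic}(ii),
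\[
H_p(S^\sigma)=H_p(S_{\rm in})+H_p(S_{\rm out}),\qquad H_p(T_{\rm in}\cup S_{\rm out})=H_p(T_{\rm in})+H_p(S_{\rm out}).
\]
To compute $H_p(S_{\rm in})$ and $H_p(T_{\rm in})$ we may set $U_v=\I$ for $v\in Q$. The inner ends of the edges of $\partial M$ have label $1$. So by \eqref{eq:state}, the state of $C_M$ is the product of a pure state and $w|\partial M|$ maximally mixed subsystems, all of which belong to $S_{\rm in}$. Therefore
\[
H_p(S_{\rm in})=H_p(T_{\rm in})+w|\partial M| .
\]
Finally, the set $S'=S\sd C_M$ satisfies $S'\setminus C_Q=T_{\rm in}\cup S_{\rm out}$ and $S'\cap C_Q=S\sd S^\sigma$. It follows that
\[
H^\sigma=w|\partial M|+H_p(S'\setminus C_Q)+|S'\cap C_Q|\geq w|\partial M|+H_p(S'),
\]
by Lemma \ref{lem:basic}(i).
\end{proof}

\subsection{A tree of labelings}\label{sec:tree}

We now build a rooted tree of labelings. It depends on $\Lambda$ and $o$, but not on $S$ or the unitaries. The root gives the label $1$ to the single vertex $o$. At a node $\sigma$ with domain $Q$, the next vertex is chosen as follows.
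\begin{enumerate}
\item[(R1)] If some vertex outside $Q$ is adjacent to a mixed vertex, choose the lexicographically first such vertex.
\item[(R2)] Otherwise let $u$ be the lexicographically last vertex of $Q$. If $\sigma(u)=1$, choose $u+e_1$, where $e_1=(1,0,\ldots,0)$. If $\sigma(u)=0$, then $\sigma$ is a leaf.
\end{enumerate}
If the chosen vertex lies in $\Lambda$, the children of $\sigma$ are $\sigma0$ and $\sigma1$. If not, the only child is $\sigma0$. All domains are connected. The label $1$ occurs only in $\Lambda$, so all chosen vertices are within $\ell_\infty$-distance $2$ of $\Lambda$, and the tree is finite.

\begin{lemma}\label{lem:leaves}
Put $\beta=1/(5^d+2)$. Each leaf $\sigma$ of size $n$ encloses a set $M(\sigma)\subseteq\Lambda$ with $|\partial M(\sigma)|\geq\beta n$. There are at most $(8d^2)^n$ leaves of size $n$.
\end{lemma}

\begin{proof}
Rule (R1) does not apply at a leaf. By Lemma \ref{lem:top}, all the neighbors in $Q$ of a given component of $\Z^d\setminus Q$ have the same label. Give this label to the whole component, and let $M$ be the set of all vertices with label $1$. The unique infinite component contains $u+e_1$, with $u$ as in (R2), so its label is $0$. Thus $M$ is finite and $\sigma$ encloses it.

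The inner end of every edge of $\partial M$ lies in $Q$ and has label $1$, so it lies in $\Lambda$. Hence no edge of $\partial M$ has both ends outside $\Lambda$. The complement of $\Lambda$ is connected and infinite, so it is disjoint from $M$.

We next bound $n$. A mixed vertex stays mixed when the labeling is extended, and the cube of side $3$ centered at it contains an edge of $\partial M$. So each vertex chosen by (R1) is within $\ell_\infty$-distance $2$ of the inner end of such an edge. There are at most $5^d|\partial M|$ of these vertices. The vertices $u$ used in successive choices by (R2) belong to $M$ and have strictly increasing first coordinates. Each hyperplane $\{x_1=u_1\}$ contains an edge of $\partial M$, since $M$ is finite. So (R2) chooses at most $|\partial M|$ vertices. Adding the root gives $n\leq(5^d+2)|\partial M|$.

Different leaves are different labelings, so the number of leaves of size $n$ is at most $2^n(2d)^{2n}$.
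\end{proof}

For a node $\tau$ which is not a leaf, let $R_\tau$ be the ratio of $Z^\tau$ to the sum of $Z^{\tau'}$ over its children $\tau'$. For a leaf $\sigma$, let $\Pi_\sigma$ be the product of the $R_\tau$ over its ancestors.

\begin{lemma}\label{lem:expansion}
We have $Z^{\rm root}=\sum_{\sigma\text{ leaf}}\Pi_\sigma Z^\sigma$, and $\E\,\Pi_\sigma\leq K_0^n$ for each leaf $\sigma$ of size $n$.
\end{lemma}

\begin{proof}
The identity follows by induction along the tree. Let $\tau_1,\ldots,\tau_{n-1}$ be the ancestors of $\sigma$, starting from the root, and let $v_j$ be the vertex chosen at $\tau_j$. If $v_j\in\Lambda$, then $\E_{U_{v_j}}R_{\tau_j}\leq K_0$ by \eqref{eq:split}. If $v_j\notin\Lambda$, then $C_{v_j}\cap S=\emptyset$ and $R_{\tau_j}=1$. For $i>j$ the ratio $R_{\tau_i}$ does not depend on $U_{v_j}$, because $v_j$ is already labeled. We can therefore integrate over $U_{v_1},U_{v_2},\ldots$ in this order, removing one factor at each step.
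\end{proof}

\subsection{Fluctuations of the random field}

For a set $A\subset\Z^d$, define
\[
\Delta(A)=H_p(S\sd C_{A\cap\Lambda})-H_p(S).
\]
We must show that $\Delta$ does not cancel the surface term in Lemma \ref{lem:peierls}, for any leaf. This is the step which fails in dimension two. It follows the strategy of \cite{DZ24}.

\begin{lemma}\label{lem:chaining}
There are constants $c_0\in(0,1/4]$ and $w_0$, depending only on $d$, with the following property. If $w\geq w_0$ and $|f-\half|\leq c_0|\Lambda|^{-1/d}$, then the event
\[
\mathcal G=\bigl\{\Delta(M(\sigma))\geq-\beta wn/2\ \text{ for every $n$ and every leaf $\sigma$ of size $n$}\bigr\}
\]
has probability at least $1-Ke^{-cw}$.
\end{lemma}

\begin{proof}
We fix the unitaries and use only the randomness of $S$. Take two finite sets $A\neq A'$, put $W=(A\sd A')\cap\Lambda$, and condition on $S\setminus C_W$. Then
\[
\Delta(A)-\Delta(A')=\varphi(C_W\cap S)-\varphi(C_W\setminus S),
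\]
where
\[
\varphi(J)=H_p\bigl(((S\setminus C_W)\cup J)\sd C_{A\cap\Lambda}\bigr).
\]
The function $\varphi$ is $1$-Lipschitz, and its two arguments are an $f$-sample and a $(1-f)$-sample of $W$. So the conditional mean of the difference is at most $|1-2f|\,b|W|$ in absolute value. Moving one subsystem changes the difference by at most $2$. The bounded differences inequality \cite{McD89} gives
\begin{equation}\label{eq:mcd}
\Prob\Bigl(\Delta(A)-\Delta(A')<-|1-2f|\,b\,|A\sd A'|-t\Bigr)\leq\exp\Bigl(-\frac{t^2}{2b|A\sd A'|}\Bigr).
\end{equation}

We apply this to all pairs $(A,A')=(M_k,M_{k+1})$ of distinct sets with $M\in\mathcal M_n$, taking
\[
t=t_{n,k}=\frac{\beta}{28}\,2^{-k/4}\,wn .
\]
By Lemma \ref{lem:coarse}(i), the right side of \eqref{eq:mcd} is at most $\exp(-cw2^{-3k/2}n)$. By Lemma \ref{lem:coarse}(iii), and because $d\geq3$, the number of pairs is at most
\[
\exp\bigl(K(k+1)4^{-k}n\bigr)\leq\exp\bigl(K2^{-3k/2}n\bigr).
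\]
For $w\geq w_0$, the probability that the event in \eqref{eq:mcd} occurs for some pair with given $n$ and $k$ is thus at most $\exp(-cw2^{-3k/2}n)$. By Lemma \ref{lem:coarse}(ii), only the levels with $4^k\leq Kn$ matter, and for these $2^{-3k/2}n\geq cn^{1/4}$. The total probability is at most
\[
\sum_{n\geq1}Kn\,e^{-cwn^{1/4}}\leq Ke^{-cw}.
\]

Suppose that none of these events occurs, and let $M=M(\sigma)$ for a leaf of size $n$. Then $M\in\mathcal M_n$. Since $M\subseteq\Lambda$, we have $M_k=\emptyset$ when $2^k\geq2|\Lambda|^{1/d}$. Hence $\sum_k|M_k\sd M_{k+1}|\leq K|\Lambda|^{1/d}n$. Also $\sum_kt_{n,k}\leq\beta wn/4$. Therefore
\[
\Delta(M)=\sum_{k\geq0}\bigl(\Delta(M_k)-\Delta(M_{k+1})\bigr)\geq-Kc_0\,wn-\beta wn/4 .
\]
It remains to choose $c_0$ so that $Kc_0\leq\beta/4$.
\end{proof}

\subsection{Long-range order}\label{sec:order}

We measure the effect of the boundary at $o$ by two quantities:
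\begin{equation}\label{eq:gh}
g=D(S)-D(S\setminus C_o),\qquad h_{\Lambda,o}(f)=\frac1b\sum_{i\in C_o}\E\bigl[H_p(S\cup i)-H_p(S\setminus i)\bigr].
\end{equation}
We always have $0\leq g\leq2b$ and $|h_{\Lambda,o}(f)|\leq1$.

\begin{proposition}\label{prop:order}
Under the assumptions of Theorem \ref{thm:main}, let $\Lambda$ be a finite set with connected complement, let $o\in\Lambda$, and let $|f-\half|\leq c_0|\Lambda|^{-1/d}$. Then, for all $w\geq1$,
\[
\E g^2\leq K,\qquad h_{\Lambda,o}(f)\geq1-\frac K{\sqrt w}.
\]
\end{proposition}

\begin{proof}
Since $g\leq4dw$, we may assume for the first bound that $w$ is larger than any given constant. On the event $\mathcal G$, Lemmas \ref{lem:peierls} and \ref{lem:leaves} give
\[
H^\sigma-H_p(S)\geq w|\partial M(\sigma)|+\Delta(M(\sigma))\geq\beta wn/2
\]
for every leaf of size $n$. Put $V=Z^{\rm root}/Z^\emptyset$. By Lemmas \ref{lem:leaves} and \ref{lem:expansion}, and since $N\geq2$,
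\[
\E[\mathbf 1_{\mathcal G}V]\leq\sum_{n\geq1}\bigl(8d^2K_0\,2^{-\theta\beta w/2}\bigr)^n\leq K2^{-\theta\beta w/2}.
\]
Together with Lemma \ref{lem:chaining} and Markov's inequality, this gives $\Prob(V>e^{-cw})\leq Ke^{-cw}$ for a suitable $c$.

The two labelings of the single vertex $o$ have weights $N^{-\theta g}Z^\emptyset$ and $VZ^\emptyset$. So \eqref{eq:split}, applied to the empty labeling and $v=o$, shows that
\[
\E\,\frac1{N^{-\theta g}+V}\leq K_0 .
\]
Another use of Markov's inequality gives
\[
\Prob(g>t)\leq K_0\bigl(2^{-\theta t}+e^{-cw}\bigr)+Ke^{-cw}.
\]
Multiplying by $2t$ and integrating over $0\leq t\leq4dw$, we obtain $\E g^2\leq K$.

For $i\in C_o$, inserting $i$ in the sample increases $g$ by $1-H_p(S\cup i)+H_p(S\setminus i)$. Summing over $i$ and using the Cauchy-Schwarz inequality,
\[
1-h_{\Lambda,o}(f)=\frac{\Cov\bigl(g,|S\cap C_o|\bigr)}{bf(1-f)}\leq\Bigl(\frac{\E g^2}{bf(1-f)}\Bigr)^{1/2}.
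\]
Since $1/4\leq f\leq3/4$, this proves the second bound.
\end{proof}

\subsection{From long-range order to the corner}

Proposition \ref{prop:order} holds in a window of densities which shrinks as the volume grows. To pass to infinite volume we cut the lattice into cubes whose side is of order $1/|f-\half|$. The cuts are cheap: each removed vertex costs $O(1)$ and not $O(w)$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
The upper bound in \eqref{eq:main} is contained in Proposition \ref{prop:limit}. By symmetry, it suffices to prove the lower bound for $f=\half-\lambda$ with $\lambda>0$. Put $L=\lfloor c_0/\lambda\rfloor\geq0$.

If $L\geq1$, Proposition \ref{prop:order} applies to $\Lambda_L$ at all densities $f'\in[f,\half]$. The derivative of the mean deficit is
\[
D_L'(f')=b\sum_{o\in\Lambda_L}\bigl(1-h_{\Lambda_L,o}(f')\bigr).
\]
Hence
\begin{equation}\label{eq:box}
D_L(\half)-D_L(f)\leq K\sqrt w\,\lambda L^d .
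\end{equation}
This is also true for $L=0$.

Now work at density $\half$, where Proposition \ref{prop:order} puts no restriction on the volume. In the cube $\Lambda_{k(L+1)}$, let $P$ be the set of vertices having a coordinate congruent to $L$ modulo $L+1$. Then $|P|\leq dk^d(L+1)^{d-1}$, and removing $P$ leaves $k^d$ non-adjacent translates of $\Lambda_L$. Each vertex of $P$ is joined to the exterior of the cube by a path in $P$. We can therefore remove these vertices one at a time, keeping the complement of the remaining set connected. By Proposition \ref{prop:order}, each removal lowers the mean deficit by $\E g\leq K$. Thus
\[
D_{k(L+1)}(\half)\leq k^dD_L(\half)+Kk^d(L+1)^{d-1}.
\]
Letting $k\to\infty$, we find
\begin{equation}\label{eq:sub}
\delta(\half)\leq\frac{D_L(\half)}{(L+1)^d}+\frac K{L+1}.
\end{equation}
Combining \eqref{eq:super}, \eqref{eq:box} and \eqref{eq:sub} with $1/(L+1)\leq\lambda/c_0$ gives $\delta(\half)-\delta(f)\leq K\sqrt w\,\lambda$. Therefore
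\[
s_p(\half)-s_p(f)=\lambda-\frac{\delta(\half)-\delta(f)}{2dw}\geq\Bigl(1-\frac K{\sqrt w}\Bigr)\lambda . \qedhere
\]
\end{proof}

\section{No corner in dimensions one and two}\label{sec:low}

The converse needs no assumption on the law of the gates. Consider any random state of the subsystems $C_v$, $v\in\Z^d$, whose law is translation invariant. We say that it has \emph{finite range} if, for some fixed integer $r\geq1$, almost surely $\rho_{S\cup S'}=\rho_S\otimes\rho_{S'}$ whenever $S$ and $S'$ are at distance larger than $r$. Lattice graph states have this property. So does the output of a local circuit of constant depth applied to a product state. Periodic architectures are included, by grouping sites into larger vertices.

\begin{theorem}\label{thm:low}
Let $d\leq2$ and $1\leq p<\infty$, and consider a translation invariant ensemble of finite range. Put $s_{p,L}(f)=\E H_p(S)/(bL^d)$, where $S$ is an $f$-sample of $\Lambda_L$. Then the Page curve $s_p=\lim_Ls_{p,L}$ exists and is continuously differentiable on $(0,1)$. Moreover $s_{p,L}'(f)\to s_p'(f)$ for every $f\in(0,1)$.
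\end{theorem}

\begin{proof}
For a fixed finite set $S$, let $F(S)$ be the mean of $H_p(S)$ over the ensemble. This function is translation invariant and $1$-Lipschitz. Let $B$ be a cube of side $\ell$. Deleting the subsystems of $B$ within distance $r$ of its complement shows that
\begin{equation}\label{eq:additive}
|F(S)-F(S\cap C_B)-F(S\setminus C_B)|\leq4drb\,\ell^{d-1}.
\end{equation}
For a set function $G$, write
\[
\nabla_vG(S)=\frac1b\sum_{i\in C_v}\bigl(G(S\cup i)-G(S\setminus i)\bigr),
\]
and let $\E_f$ denote the mean over an $f$-sample. Then $s_{p,L}'(f)=L^{-d}\sum_{v\in\Lambda_L}\E_f\nabla_vF$, which lies in $[-1,1]$.

Fix $f\in(0,1)$. Call $a$ a \emph{limit slope} at $f$ if $s_{p,L_j}'(f_j)\to a$ for some sequences $L_j\to\infty$ and $f_j\to f$. It suffices to show that the limit slope is unique. Indeed, the derivatives $s_{p,L}'$ then converge pointwise, and a diagonal argument shows that their limit is continuous. Since $s_{p,L}(0)=0$, the theorem follows by dominated convergence.

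\medskip
\noindent\emph{Step 1: a stationary environment.}
Let $a$ be a limit slope, with sequences $L_j$ and $f_j$. Let $S_j$ be an $f_j$-sample of $\Lambda_{L_j}-z$, where $z$ is uniform in $\Lambda_{L_j}$. For a cube $B$ and $J\subseteq C_B$, define
\[
G_B(J)=\lim_j\E\bigl[F(J\cup(S_j\setminus C_B))-F(S_j\setminus C_B)\bigr].
\]
The expectations are bounded by $|J|$, so we may pass to a subsequence along which all these limits exist. The functions $G_B$ have three properties.
\begin{enumerate}
\item[(a)] $|G_B(J)-F(J)|\leq4drb\,\ell^{d-1}$ if $B$ has side $\ell$.
\item[(b)] $G_{B+v}(J+v)=G_B(J)$ for all $v\in\Z^d$.
\item[(c)] If $0\in B\subseteq B'$ and $J$ is an $f$-sample of $B'$, then
\[
\E_f\bigl[\nabla_0G_{B'}(J)\,\big|\,J\cap C_B\bigr]=\nabla_0G_B(J\cap C_B),\qquad\E_f\nabla_0G_B=a .
\]
\end{enumerate}
Property (a) is \eqref{eq:additive}. Property (b) holds because the total variation distance between the laws of $z$ and $z+v$ tends to zero. For (c), note that $B'\subseteq\Lambda_{L_j}-z$ with probability tending to one. On this event, $S_j\cap C_{B'}$ is an $f_j$-sample of $B'$, independent of the rest of $S_j$. The two identities then follow from $f_j\to f$ and $\E\nabla_0F(S_j)=s_{p,L_j}'(f_j)$.

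Let $B_R=\{-R,\ldots,R\}^d$. By (c), the sequence $\nabla_0G_{B_R}$ is a bounded martingale at density $f$. It converges in $L^2$, and $\nabla_0G_B$ is a conditional expectation of its limit for every cube $B\ni0$. So there are numbers $\varepsilon_R\to0$ such that
\begin{equation}\label{eq:mart}
\E_f\,|\nabla_0G_B-\nabla_0G_{B_R}|^2\leq\varepsilon_R^2\qquad\text{for all cubes }B\supseteq B_R .
\end{equation}

\medskip
\noindent\emph{Step 2: a small change of density.}
Fix $t>0$. Take $B=\Lambda_\ell$ with $\ell$ large, and let $f\leq f'\leq f+t\ell^{-d/2}$. The density of the law of an $f'$-sample of $B$, with respect to that of an $f$-sample, has second moment
\[
\Bigl(1+\frac{(f'-f)^2}{f(1-f)}\Bigr)^{b\ell^d}\leq\exp\Bigl(\frac{bt^2}{f(1-f)}\Bigr)=:A_t^2 .
\]
By (b), \eqref{eq:mart} and the Cauchy-Schwarz inequality, every $v$ with $v+B_R\subseteq B$ satisfies
\[
|\E_{f'}\nabla_vG_B-\E_{f'}\nabla_0G_{B_R}|\leq A_t\varepsilon_R .
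\]
For fixed $R$ and $\ell\to\infty$, the proportion of such vertices tends to one, and $\E_{f'}\nabla_0G_{B_R}\to a$ uniformly in $f'$. For the other vertices we use $|\nabla_vG_B|\leq1$. Since $R$ is arbitrary,
\[
\frac1{b\ell^d}\,\frac{\partial}{\partial f'}\E_{f'}G_B=\frac1{\ell^d}\sum_{v\in B}\E_{f'}\nabla_vG_B\longrightarrow a
\]
uniformly in $f'$. We integrate over $f'$ and use (a) to replace $G_B$ by $F$. This gives
\[
\Bigl|\,ta-\ell^{d/2}\bigl(s_{p,\ell}(f+t\ell^{-d/2})-s_{p,\ell}(f)\bigr)\Bigr|\leq8dr\,\ell^{d/2-1}+o(1)\qquad(\ell\to\infty).
\]
The second term on the left does not depend on the choice of the limit slope. Since $d\leq2$, any two limit slopes satisfy $t|a-a'|\leq16dr$. As $t$ is arbitrary, $a=a'$.
\end{proof}

\section{Applications}\label{sec:applications}

\subsection{Conditional mutual information after erasures}

Consider a graph state on a torus, a cube $\Lambda$ of smaller side, and a subsystem $i$ at a vertex $o\in\Lambda$. Keep each of the other subsystems of $\Lambda$ independently with probability $f$, and erase it otherwise. Let $B$ be the set of those which are kept, and let $E$ be the set of all subsystems outside $\Lambda$. Define
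\[
I_p(i:E\,|\,B)=H_p(B\cup i)+H_p(B\cup E)-H_p(B)-H_p(B\cup E\cup i).
\]
For $p=1$ this is the conditional mutual information, which lies between $0$ and $2$. If $o$ is not at the boundary of $\Lambda$, it vanishes for $f=0$ and for $f=1$. Let $\mathcal I_{\Lambda,o}(f)$ be its mean over the unitaries, the erasures and a uniform choice of $i\in C_o$.

\begin{theorem}\label{thm:cmi}
\begin{enumerate}
\item[(I)] Let $d\geq3$. In cases (H) and (C) of Theorem \ref{thm:main}, for every cube $\Lambda$ and every $o\in\Lambda$,
\[
\mathcal I_{\Lambda,o}(\half)\geq2-\frac K{\sqrt w},
\]
where $K$ depends only on $d$ and $p$.
\item[(II)] Let $d\leq2$ and $p=1$. For any law of the unitaries, any $w$ and $N$, and any $f\in(0,1)$, we have $\mathcal I_{\Lambda,o}(f)\to0$ as the distance from $o$ to the complement of $\Lambda$ tends to infinity.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $T=C_\Lambda\setminus(B\cup i)$ be the erased set. The state on the torus is pure, so
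\[
H_p(B\cup E)-H_p(B\cup E\cup i)=H_p(T\cup i)-H_p(T).
\]
In the notation of \eqref{eq:gh}, which makes sense in any dimension,
\[
\mathcal I_{\Lambda,o}(f)=h_{\Lambda,o}(f)+h_{\Lambda,o}(1-f).
\]
Statement (I) now follows from Proposition \ref{prop:order}.

For $p=1$, strong subadditivity shows that $h_{\Lambda,o}(f)$ is non-increasing in $\Lambda$ and in $f$. Let $h(f)$ be its limit as $\Lambda$ increases to $\Z^d$. By translation invariance, it does not depend on $o$. Most vertices of a large cube are far from its boundary, so in any dimension
\begin{equation}\label{eq:slope}
s_{1,L}'(f)=L^{-d}\sum_{o\in\Lambda_L}h_{\Lambda_L,o}(f)\longrightarrow h(f).
\end{equation}
For $d\leq2$, Theorem \ref{thm:low} gives $h=s_1'$ on $(0,1)$. The symmetry of $s_1$ then implies $h(f)+h(1-f)=0$, which is (II).
\end{proof}

Thus, in the Clifford ensemble with $d\geq3$ and $w$ large, independent erasures create nearly the largest possible conditional mutual information, across a buffer of any thickness. The state before the erasures is prepared in depth two.

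\subsection{A sharp threshold for recovering a subsystem}

In the Clifford ensemble the corner has an exact operational meaning. Fix a subsystem $i$, and keep each other subsystem of the infinite lattice independently with probability $f$. Let $B$ be the kept set. The conditional entropy of $i$ given $B\cap C_\Lambda$ takes values in $\{-1,0,1\}$ and is non-increasing in $\Lambda$, so it is eventually constant. If its final value is $1$, then $i$ is maximally mixed and uncorrelated with $B$, and we call it \emph{hidden}. If its final value is $-1$, then $i$ is maximally entangled with a finite part of $B$, and we call it \emph{recoverable}.

\begin{proposition}
In the Clifford ensemble with $d\geq3$, there is a constant $K$, depending only on $d$, with the following property. For every $f\leq1/2$, the subsystem $i$ is hidden with probability at least $1-K/\sqrt w$. For every $f>1/2$, it is recoverable with probability at least $1-K/\sqrt w$.
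\end{proposition}

\begin{proof}
The Clifford group contains the permutations of a block, so the mean of the final value is $h(f)$ for every $i$. For $f\leq\half$, Proposition \ref{prop:order} gives $h(f)\geq h(\half)\geq1-K/\sqrt w$. For $f>\half$, the monotonicity of $h$, equation \eqref{eq:slope} and Theorem \ref{thm:main} give
\[
(f-\half)\,h(f)\leq\int_{1/2}^fh(u)\,du=s_1(f)-s_1(\half)\leq-\Bigl(1-\frac K{\sqrt w}\Bigr)(f-\half).
\]
Both claims follow from Markov's inequality.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

A corner in the Page curve does not require scrambling over long distances. Among translation invariant ensembles of finite range, and for each order $1\leq p<\infty$, it can occur if and only if the lattice has dimension at least three. Random graph states with sufficiently many parallel bonds provide the examples: the Haar ensemble for $p>1$, and the Clifford ensemble for all $p$. In these cases the first order transition of the maximal flow problem survives at fixed local dimension.

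The main question left open is whether the von Neumann curve of the Haar ensemble has a corner for $d\geq3$. We expect that it does. In our proof the exponent $\theta=1-1/p$ acts as an inverse temperature, and for fixed $N$ the required number of bonds diverges as $p\to1$. To reach $p=1$ it seems necessary to treat the fluctuations of $-\log\rho_S$ as a second random field. The operators which describe this field in overlapping regions do not commute.

It would also be interesting to find the smallest $w$ which produces a corner, and to extend Theorem \ref{thm:main} to the brickwork circuits considered in \cite{ZG24}. Finally, Theorem \ref{thm:cmi}(II) gives no rate. The analogy with the planar random field Ising model suggests that the decay is exponential.

\end{document}
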